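\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{\textit{Remark}}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{O_{\prec}}
\newcommand{\Err}{\mathrm{Error}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Lnga}{L_{ng}(\alpha)}
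\newcommand{\tD}{\widetilde{D}}
\newcommand{\one}{\boldsymbol{1}}

\title{\textbf{Exact Minimax Phase Recovery by\\ Generalized Spectral Seriation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral seriation uses two eigenvectors of a graph Laplacian to estimate the latent phases of $n$ noisy observations of a closed curve in $\reals^p$. For the extra-normalized Laplacian with degree parameter $\alpha$, Wu, Wang and Lv proved an error bound of order at best $(\log n/n)^{2/9}$, conditional on an eigengap and on an assumed bound for the effect of the noise. We remove both conditions and identify the error itself. Uniformly over the sample, it equals the tangential component of the noise, plus an explicit sampling distortion of order $n^{-1/2}$, plus a remainder that is smaller at suitable bandwidths. When self-loops carry little weight, the distortion is proportional to $1-\alpha$, and we find the limiting distribution of the loss. At $\alpha=1$ the error on clean, uniformly sampled data is at most $n^{-3/4}$, up to logarithms. We also prove lower bounds valid for estimators that know the curve. In fixed dimension, spectral seriation with $\alpha=1$ attains them with the exact constant, in both the root-mean-square and the maximum loss, at all noise levels $n^{-3/4}\ll\sigma\ll1$, up to logarithmic margins. The results extend to growing dimension and to non-uniform sampling.
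\end{abstract}

\noindent\textit{Keywords:} phase recovery; spectral seriation; degree normalization; minimax optimality; harmonic coordinates.

\section{Introduction}\label{sec:intro}

Images of a rotating object and expression profiles along the cell cycle are high-dimensional measurements driven by a single periodic variable. A common model for them is $Z_i=X(t_i)+e_i$, where $X$ is an unknown closed curve, $t_i$ is a latent \emph{phase}, and $e_i$ is noise of level $\sigma$ in each coordinate. The task is to estimate all the phases, up to one rotation and reflection.

Spectral seriation builds a Gaussian affinity matrix $S$ with bandwidth $h$, forms a graph Laplacian, and reads each phase from the angle of the second and third eigenvectors \cite{CSSS,KTWW}. Wu, Wang and Lv \cite{WWL} study the extra-normalized Laplacian $\Lnga$, in which $S$ is first divided on both sides by the $\alpha$th power of the degrees. With $\tau=h^2+2\sigma^2$ and $\rho=(\tau/h^2)^{p/2}-1$, their main theorem bounds the root-mean-square phase error by a multiple of
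\begin{equation}\label{eq:old}
\tau+\frac{\sqrt{\log n}}{n^{1/2}\tau^{5/4}}+\frac{\rho}{n\tau^{3/2}}+\frac{U_S}{\tau}.
\end{equation}
The theorem assumes uniform sampling, an eigengap, and a bound $U_S$ on the difference between the Laplacians of $S$ and of $\E[S\mid t]$. The size of $U_S$ is left open. Even if $U_S=0$, the best value of \eqref{eq:old} has order $(\log n/n)^{2/9}$, and its order is the same for all $\alpha\in[0,1]$.

Knowing the curve would not remove the component of $e_i$ tangent to it, so an error of size $\sigma$ is the natural target. We therefore ask: \textit{does spectral seriation reach this target without knowing the curve, and how does the answer depend on $\alpha$?}

\subsection{Our contributions}

We make three contributions, all concerning the unmodified estimator of \cite{WWL}. First, we replace \eqref{eq:old} by an unconditional expansion of every estimated phase (Theorem~\ref{thm:main}). It assumes no eigengap and no perturbation bound, and it allows bandwidths down to $1/n$, up to logarithms. Under uniform sampling it holds for every fixed real $\alpha$ and needs no condition on $\rho$. For $\alpha=1$ it also covers non-uniform sampling.

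Second, we determine the role of $\alpha$. Under uniform sampling all values of $\alpha$ lead to the same limiting operator, but they differ in accuracy. If $n\sigma^2\to\varsigma^2$, the bandwidth is small, and self-loops carry little weight, then $n$ times the squared error converges in distribution to $\varsigma^2+(1-\alpha)^2\,\Xi$, with $\Xi$ an explicit positive random variable (Corollary~\ref{cor:law}). On clean data the error thus has exact order $n^{-1/2}$ for $\alpha\ne1$. For $\alpha=1$ we obtain $n^{-3/4}$, up to logarithms.

Third, we prove that no estimator has root-mean-square error below $(1-o(1))\sigma$ or maximum error below $(1-o(1))\sigma\sqrt{2\log n}$, even if it knows $X$ (Theorem~\ref{thm:lower}). Spectral seriation attains both values over explicit ranges of $\sigma$ and $p$ (Corollary~\ref{cor:minimax}).

\subsection{Related works}

The use of two Laplacian eigenvectors to order points on a closed curve appears in \cite{CSSS} for tomography and in \cite{RKA} for circular seriation. Khoo, Tong, Wang and Wang \cite{KTWW} give guarantees for phase recovery from noisy data with the standard normalized Laplacian, which is the case $\alpha=0$. The closest work to ours is \cite{WWL}. For a different model, in which the pairwise affinities are observed with independent noise, the optimal maximum error is $\sqrt{\log n/n}$ \cite{GIV}.

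A second line of work concerns clean samples from a $d$-dimensional manifold. Coifman and Lafon \cite{CL} introduced the $\alpha$-normalization and showed that $\alpha=1$ removes the sampling density from the limiting operator. Our expansion shows that on a curve it also removes the leading random fluctuation. The eigenvector rate $n^{-2/(d+4)}$, which is $n^{-2/5}$ on a curve, is obtained up to logarithms in \cite{GLV}; see also Divol \cite{Divol}. Divol expects the stochastic $L^2$ error to have order $h/\sqrt{nh^d}$. For phases on a curve and $n^{-1/2}\le h\le n^{-1/3}$, we obtain this order, up to logarithms, when $\alpha=1$, and show that it fails for other $\alpha$. Limit theorems for eigenvalues appear in \cite{LGLS,BP}. Bae and Polonik \cite{BP} also expand a scalar measure of eigenspace alignment, and they leave density-corrected Laplacians to future work. Armstrong and Venkatraman \cite{AV} use homogenization to obtain optimal rates for Poisson clouds in Euclidean domains with $d\ge2$.

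For noisy samples, Ageev and Aizenbud \cite{AA} prove an eigenvector bound of order $h+\sqrt{\delta/h}$, at $h\asymp(\log n/n)^{1/(d+4)}$, under arbitrary displacements of size $\delta$. Their noise model is more general than ours, but the bound is not linear in the noise level. El Karoui and Wu \cite{EW} identified the effect of self-loops under high-dimensional noise and proposed deleting them.

Our proof uses three classical ideas: harmonic coordinates for random conductances \cite{Kozlov}, the decay of inverses of band matrices \cite{DMS}, and the reduction of a one-dimensional walk to a vibrating string, carried out for nearest-neighbor walks in \cite{Fag}. The work here lies in making this reduction accurate to order $h^2$ for a dense noisy kernel graph, and in computing the resulting string beyond order $n^{-1/2}$.

\section{Problem setup and spectral seriation}\label{sec:setup}

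Let $\T=\reals/2\pi\mathbb{Z}$ and let $X:\T\to\reals^p$ be a simple closed $C^2$ curve with unit speed. We observe
\begin{equation}\label{eq:model}
Z_i=X(t_i)+e_i,\qquad e_i\sim N(0,\sigma^2I_p),\qquad i\in[n],
\end{equation}
where the phases are i.i.d.\ and all phases and noise vectors are independent. We consider two cases. In case (U), the phases are uniform and $\alpha$ is any fixed real number. In case (N), the phases have a positive $C^2$ density and $\alpha=1$. Algorithm~\ref{alg} recalls the estimator analyzed in \cite{WWL}.

\begin{algorithm}[h]
\caption{Spectral seriation with the extra-normalized Laplacian}\label{alg}
\begin{algorithmic}[1]
\Require Data $Z_1,\dots,Z_n$, bandwidth $h$, and degree parameter $\alpha$.
\State Put $S_{ij}=\exp\{-\|Z_i-Z_j\|^2/(2h^2)\}$, $D=\mathrm{diag}(S\one)$, and $S_\alpha=D^{-\alpha}SD^{-\alpha}$.
\State Put $\tD_\alpha=\mathrm{diag}(S_\alpha\one)$ and $\Lnga=I-\tD_\alpha^{-1/2}S_\alpha\tD_\alpha^{-1/2}$.
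\State Take orthonormal eigenvectors $F_+,F_-$ for the second and third smallest eigenvalues of $\Lnga$.
\State Return $\hat t_i=\arg\{F_+(i)+\ii F_-(i)\}$ for $i\in[n]$.
\end{algorithmic}
\end{algorithm}

Multiplying $S$ by a constant does not change $\Lnga$. Replacing $F_\pm$ by $\tD_\alpha^{-1/2}F_\pm$ does not change the angles, so our results also apply to phases read from diffusion maps.

\section{Theoretical guarantees}\label{sec:theory}

The eigenvalues of interest have order $h^2$, so an argument based on operator norms divides every perturbation by $h^2$. We avoid this loss by treating the graph as an electrical network. We first show that its eigenvectors solve a one-dimensional string equation, and then expand the solutions of that equation.

\subsection{Definitions}

Let $[\,\cdot\,]_{2\pi}$ denote reduction modulo $2\pi$ to $[-\pi,\pi]$. We use the loss of \cite{WWL} and its uniform version,
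\[
\Err(\hat t,t)=\min_{r,\theta}\frac{\|[rt+\theta-\hat t\,]_{2\pi}\|_2}{\sqrt n},
\qquad
\Err_\infty(\hat t,t)=\min_{r,\theta}\|[rt+\theta-\hat t\,]_{2\pi}\|_\infty ,
\]
with minima over $r\in\{-1,1\}$ and $\theta\in\T$. The tangential noise and the displaced phases are
\[
\xi_i=\langle e_i,X'(t_i)\rangle\sim N(0,\sigma^2),\qquad s_i=t_i+\xi_i\in\T .
\]
Let $f/(2\pi)$ be the density of $s_i$, so that $f\equiv1$ in case (U). Define the measures
\[
\mu=\frac{2\pi}{n}\sum_i\delta_{s_i},\qquad B=\mu-f\,ds,
\]
and write $B(x)=B([0,x))$. Three numbers summarize the effect of dimension and normalization:
\begin{equation}\label{eq:params}
\eta=\frac{\sigma^2\sqrt p}{h^2},\qquad
\ell=\Big(1+\frac{nh}{\sqrt{2\pi}}\,e^{-(p-1)\sigma^2/h^2}\Big)^{-1},\qquad
\gamma=2-2\alpha(1-\ell).
\end{equation}
Here $\eta$ measures the relative fluctuation of an affinity caused by noise normal to the curve, and $\ell$ is the approximate share of a degree that comes from the self-loop. If $p\sigma^2\le h^2$, then $\ell=O(1/(nh))$.

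\begin{definition}\label{def:g}
The sampling distortion is $\Gamma(x)=n^{-1}\sum_{j=1}^n g(x-s_j)$, where $g(x)=\sum_{k\ge1}g_k\sin(kx)$ and
\[
g_k=\frac{4\ell-2\gamma k^2}{k(k^2-4)}\quad(k\ne2),\qquad g_2=\frac{\gamma}{4}-\frac{5\ell}{8}.
\]
The remainder scale in case (U) is
\begin{equation}\label{eq:eps}
\eps=h^2+\sqrt{\frac hn}+\frac1{n\sqrt h}+\frac{\eta}{\sqrt n}+\sigma\sqrt h .
\end{equation}
In case (N), $\eps$ denotes the right side of \eqref{eq:eps} plus $\ell+1/(nh)$.
\end{definition}

The function $g$ is a sawtooth plus a $C^1$ function. It has mean zero and total variation $O(|1-\alpha|+\ell)$. In case (U), integration by parts therefore gives
\begin{equation}\label{eq:Gammasize}
\|\Gamma\|_\infty\le C(|1-\alpha|+\ell)\sup_x|B(x)|=O_{\PP}\Big(\frac{|1-\alpha|+\ell}{\sqrt n}\Big).
\end{equation}
In case (N), $\|\Gamma\|_\infty=O(\ell)=O(\eps)$.

\subsection{Main results}

Write $\Lambda=\log n$ and $\Lambda_0=\Lambda^{C_0}$. Below, $C_1$ and $C_0>2C_1+2$ are sufficiently large absolute constants. Assumptions~\ref{as:model}--\ref{as:band} are stated in Appendix~\ref{app:assump}. The first two quantify the model of Section~\ref{sec:setup}. The third requires $h$, $1/(nh)$ and $\eta$, and in case (N) also $\ell$, to be at most $1/\Lambda_0$.

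\begin{proposition}[Reduction to a string]\label{prop:string}
Under Assumptions~\ref{as:model}--\ref{as:band}, with probability $1-O(n^{-2})$ there are points $y_1,\dots,y_n\in\T$ with the following properties.
\begin{enumerate}
\item[1)] Uniformly in $i$, $y_i=s_i-\gamma B(s_i)+O(\Lambda^{C_1}\eps)$.
\item[2)] Let $\sm$ be the measure of total mass $2\pi$ that puts mass proportional to $(\tD_\alpha)_{ii}$ at $y_i$. Uniformly over arcs $I$, $\sm(I)=|I|+(2\gamma-\ell)B(I)+O(\Lambda^{C_1}\eps)$.
\item[3)] Let $u$ be $\tD_\alpha^{-1/2}F_+$ or $\tD_\alpha^{-1/2}F_-$, scaled so that $\|u\|_\infty=1$. There are $\lambda\in(0,2]$ and a continuous piecewise linear function $V$ on $\T$ such that
\[
\max_i|u_i-V(y_i)|+\|V''+\lambda V\sm\|_{\mathrm{TV}}\le\Lambda^{C_1}h^2 .
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{app:prop} proves the proposition. To interpret it, suppose that $\ell=0$. Where the sample is denser by a factor $1+q$, there are $(1+q)^2$ times as many edges, and the normalization multiplies each by $(1+q)^{-2\alpha}$. Conductance and mass both change by about $2(1-\alpha)q$. These changes accumulate along the curve and produce the multiples of $B$.

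\begin{theorem}[Expansion of the estimated phases]\label{thm:main}
Under Assumptions~\ref{as:model}--\ref{as:band}, with probability $1-O(n^{-2})$ there are $r\in\{-1,1\}$ and $\theta\in\T$ such that
\begin{equation}\label{eq:main}
\max_{i\in[n]}\Big|\big[r\hat t_i+\theta-t_i-\xi_i-\Gamma(s_i)\big]_{2\pi}\Big|\le\Lambda^{C_1}\eps .
\end{equation}
In particular, if $\sigma=0$ and $\alpha=1$, then with the same probability
\[
\Err_\infty(\hat t,t)=
\begin{cases}
O(\Lambda^{C_1}n^{-3/4})&\text{in case (U), with }h=n^{-1/2},\\
O(\Lambda^{C_1}n^{-2/3})&\text{in case (N), with }h=n^{-1/3}.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The tangential noise enters \eqref{eq:main} with coefficient one and is not amplified by the small eigengap. The next theorem shows that no method can reduce this term.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumption~\ref{as:model} hold, let the phases have a density allowed by Assumption~\ref{as:samp}, and let $1/n\le\sigma\le1/\Lambda$. For every fixed $\epsilon\in(0,1)$ and every estimator $\tilde t$, which may depend on $X$, $\sigma$ and the density,
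\[
\PP\{\Err(\tilde t,t)\le(1-\epsilon)\sigma\}\to0,\qquad
\PP\big\{\Err_\infty(\tilde t,t)\le(1-\epsilon)\sigma\sqrt{2\log n}\big\}\to0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Appendix~\ref{app:cor} derives the following two consequences.

\begin{corollary}[Exact minimax optimality]\label{cor:minimax}
Let Assumptions~\ref{as:model}--\ref{as:samp} hold, together with one row of the following table.
\begin{center}\upshape
\begin{tabular}{cllll}
\toprule
&Case&Noise level&Dimension&Bandwidth\\
\midrule
(a)&(U), any $\alpha$&$\sqrt n\,\sigma\to\infty$&$p\sigma^2\le\Lambda_0^{-4}$&$h^2=\sigma/\Lambda_0$\\
(b)&(U), $\alpha=1$&$\Lambda_0n^{-3/4}\le\sigma\le\Lambda n^{-1/2}$&$p\le\sqrt n\,\Lambda_0^{-4}$&$h=\sigma n^{1/4}/\Lambda_0$\\
(c)&(N), $\alpha=1$&$\Lambda_0n^{-2/3}\le\sigma$&$p\sigma\le\Lambda_0^{-2}$&$h^2=\sigma/\Lambda_0$\\
\bottomrule
\end{tabular}
\end{center}
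Then Algorithm~\ref{alg} attains both lower bounds: in probability,
\[
\frac{\Err(\hat t,t)}{\sigma}\to1,\qquad\frac{\Err_\infty(\hat t,t)}{\sigma\sqrt{2\log n}}\to1 .
\]
\end{corollary}

\begin{corollary}[The role of $\alpha$]\label{cor:law}
Let Assumptions~\ref{as:model}--\ref{as:band} hold in case (U), with $\alpha$ fixed. Suppose that $\ell\to0$, $\Lambda^{C_1}h^2\sqrt n\to0$, and $n\sigma^2\to\varsigma^2\in[0,\infty)$. Then
\[
n\,\Err(\hat t,t)^2\xrightarrow{d}\varsigma^2+(1-\alpha)^2\,\Xi,
\qquad
\Xi=\frac{E_2}{8}+\sum_{k\ge1,\,k\neq2}\frac{8k^2E_k}{(k^2-4)^2},
\]
where the $E_k$ are independent standard exponential variables. Moreover, $\E\,\Xi=2\pi^2/3+1/4$.
\end{corollary}

In this range of noise levels and bandwidths, $\alpha=1$ is therefore the only choice that can attain the lower bound.

\begin{remark}
Consistency holds in much higher dimension than exact optimality. In case (U), suppose only that $\sigma^2\sqrt p\le\Lambda_0^{-3}$, and take $h^2=\max\{n^{-2/3},\Lambda_0\sigma^2\sqrt p\}$. Theorem~\ref{thm:main} bounds $\Err_\infty(\hat t,t)$ by $\sigma+\sigma^2\sqrt p+n^{-1/2}$ times a power of $\log n$. The total noise energy $p\sigma^2$ may thus grow polynomially in $n$. By comparison, when $\sigma\le h$, the third term of \eqref{eq:old} vanishes only if $p\sigma^2=O(h^2\log n)$.
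\end{remark}

\begin{remark}
Heavy self-loops do not destroy consistency in case (U), but they weaken the degree correction, since $\alpha$ enters $\gamma$ through $\alpha(1-\ell)$. If the diagonal of $S$ is deleted, as proposed in \cite{EW}, the same proof gives \eqref{eq:main} with $\ell=0$.
\end{remark}

\section{Conclusion}

We have shown that the error of generalized spectral seriation consists, to first order, of the tangential noise and an explicit sampling distortion. No estimator can reduce the first part, and full degree correction removes the second. This supplies the unconditional consistency analysis left open in \cite{WWL}, extends it to non-uniform sampling for $\alpha=1$, and gives the exact minimax constants.

Several limits remain. We have not optimized the powers of $\log n$, and we do not treat bandwidths below $\sigma p^{1/4}\sqrt{\Lambda_0}$. The bandwidths in Corollary~\ref{cor:minimax} depend on the order of $\sigma$. We do not prove that $n^{-3/4}$ is the exact order for Algorithm~\ref{alg} on clean data, and at $\sigma=0$ non-spectral methods estimate arc length faster \cite{ABL}. Finally, our noise is homoscedastic. The empirical default $\alpha=0.6$ of \cite{WWL} was selected under heteroscedastic noise, which our results do not cover.

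\newpage
\appendix

\section{Assumptions, technical lemmas, and proofs}

Appendix~\ref{app:assump} states the assumptions. Appendix~\ref{app:net} contains two deterministic lemmas on networks. Appendices~\ref{app:flat}--\ref{app:harm} estimate the conductance, mass and harmonic coordinate of the observed network. The remaining subsections prove the results of Section~\ref{sec:theory}.

\subsection{Model assumptions}\label{app:assump}

Fix $\kappa\ge1$. The curve, the density, $p$, $\sigma$ and $h$ may all depend on $n$.

\begin{assumption}\label{as:model}
Model \eqref{eq:model} holds with $p\ge2$ and $\sigma\ge0$. The curve is $C^2$, and for all $s,t\in\T$,
\[
\|X'(t)\|=1,\qquad\|X''(t)\|\le\kappa,\qquad\|X(s)-X(t)\|\ge|[s-t]_{2\pi}|/\kappa .
\]
\end{assumption}

\begin{assumption}\label{as:samp}
The phases have density $f_0/(2\pi)$, and one of the following holds.
\begin{enumerate}
\item[(U)] $f_0\equiv1$ and $|\alpha|\le\kappa$.
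\item[(N)] $f_0\ge1/\kappa$, $\|f_0\|_{C^2(\T)}\le\kappa$, and $\alpha=1$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:band}
$\max\{h,1/(nh),\eta\}\le1/\Lambda_0$. In case (N), also $\ell\le1/\Lambda_0$.
\end{assumption}

Every simple closed unit-speed $C^2$ curve satisfies Assumption~\ref{as:model} for some $\kappa$. Since $\xi_i$ is independent of $t_i$, the function $f$ is a convolution of $f_0$ and obeys the same bounds.

Throughout, $n$ is large. Multiplicative constants $c,C$ depend only on $\kappa$, and exponents of $\Lambda$ are absolute. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. We write $Y\prec y$, or $Y=\Op(y)$, if $|Y|\le\Lambda^Cy$ outside an event of negligible probability, simultaneously in the indices involved. These exponents do not depend on $C_0$, which is chosen last. We use the Bernstein, Hoeffding, bounded differences and chi-square inequalities in their standard forms \cite{BLM}. Put
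\[
h_1=h\Lambda^2,\qquad h_2=h\Lambda^{12},\qquad
\delta=\begin{cases}h+(nh)^{-1/2}&\text{in case (U)},\\ h+(nh)^{-1/2}+\sqrt\ell&\text{in case (N)}.\end{cases}
\]
Then anything that is $\Op(\delta+\eta+\eps)$ is $o(1)$, and
\begin{equation}\label{eq:scales}
\sigma\le h,\qquad n^{-3/4}\le\eps,\qquad h\delta+\sqrt h\,\delta^2\le C\eps,\qquad\text{and in case (N), }\ \delta^2\le C\eps .
\end{equation}

\subsection{One-dimensional networks}\label{app:net}

Divide $\T$ into $\lceil2\pi/h\rceil$ equal \emph{cells} $I_b=[x_b,x_{b+1})$. A \emph{network} is a finite set of distinct points $s_i\in\T$ with symmetric conductances $c_{ij}\ge0$. We write $i\in I_b$ for $s_i\in I_b$, and $n_b$ for the number of such points.

\begin{definition}
A network is regular if $cnh\le n_b\le Cnh$ for all $b$, if $c_{ij}\le C/(n^2h^3)$ for all pairs, if $c_{ij}=0$ for points more than $h_1$ apart, and if $c_{ij}\ge c/(n^2h^3)$ for distinct points in the same or adjacent cells.
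\end{definition}

Lift a regular network periodically to $\reals$, with every edge of length at most $h_1$. Let $\cH$ be the space, modulo constants, of functions $v$ on the lifted points that increase by a constant $[v]$ under translation by $2\pi$. It contains the periodic functions and the position function $s$. Define the Laplacian, the current across $x$, and the energy by
\begin{gather*}
(\cL v)_i=\sum_jc_{ij}(v_i-v_j),\qquad
J_v(x)=\sum_{s_i<x\le s_j}c_{ij}(v_j-v_i),\\
\cE(v,w)=\sum c_{ij}(v_j-v_i)(w_j-w_i),
\end{gather*}
where the last sum counts each edge once per period. For $x<x'$,
\begin{equation}\label{eq:current}
J_v(x')-J_v(x)=-\sum_{x\le s_i<x'}(\cL v)_i .
\end{equation}
We call $a(x)=J_s(x)\ge0$ the \emph{local conductance}.

Let $\bar v_b$ be the average of $v$ over the points of $I_b$. We identify $v\in\cH$ with its blocks
\[
v_{(b)}=\big(\bar v_b-\bar v_{b-1},\,(v_i-\bar v_b)_{i\in I_b}\big),\qquad
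|v_{(b)}|^2=(\bar v_b-\bar v_{b-1})^2+\frac1{n_b}\sum_{i\in I_b}(v_i-\bar v_b)^2 .
\]
This makes $\cH$ an orthogonal sum with one block per cell. Splitting $w$ into its cell averages and a periodic remainder gives
\[
\cE(v,w)=\sum_b\Big\{J_v(x_b)(\bar w_b-\bar w_{b-1})+\sum_{i\in I_b}(\cL v)_i(w_i-\bar w_b)\Big\}.
\]
Hence $\cE(v,w)=\langle Av,w\rangle$ for the symmetric operator $A$ given by
\begin{equation}\label{eq:A}
(Av)_{(b)}=\Big(J_v(x_b),\ n_b\big((\cL v)_i-\overline{(\cL v)}_b\big)_{i\in I_b}\Big).
\end{equation}

The first lemma says that, in these coordinates, the inverse of the energy is local.

\begin{lemma}\label{lem:local}
For a regular network, $A$ is invertible and there is an operator $G$ with $\|A^{-1}-G\|$ negligible such that the following hold.
\begin{enumerate}
\item[1)] Block row $b$ of $G$ has norm at most $Ch$. It is supported on, and determined by, the part of the network within distance $h_2$ of $x_b$.
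\item[2)] If a second regular network on the same points has conductances $c_{ij}(1+\Op(h))$ within distance $2h_2$ of $x_b$, then the two block rows differ by $\Op(h^2)$.
\item[3)] For $v\in\cH$ and $s_i,s_j$ within distance $h_1$ of $x$,
\[
v_i-v_j\prec h\max_{|x_b-x|\le2h_2}|(Av)_{(b)}|+nh^2\|\cL v\|_\infty+n^{-3}\max_b|(Av)_{(b)}| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The sum of $(v_i-v_j)^2$ over unordered pairs in $I_b$ is $n_b\sum_{i\in I_b}(v_i-\bar v_b)^2$. The sum over $I_{b-1}\times I_b$ is at least $n_{b-1}n_b(\bar v_b-\bar v_{b-1})^2$. Regularity thus gives $A\ge c/h$. Conversely, the difference along an edge is a sum of two within-cell deviations and $O(\Lambda^2)$ increments of cell averages. The Cauchy--Schwarz inequality gives $A\le C\Lambda^6/h$. Put
\[
\theta=h\Lambda^{-7},\qquad G=\theta\sum_{0\le k\le\Lambda^9}(I-\theta A)^k .
\]
Since $0\le I-\theta A\le1-c\Lambda^{-7}$, we have $\|G\|\le Ch$ and $\|A^{-1}-G\|\le Ce^{-c\Lambda^2}$. The operator $A$ couples only cells at distance $O(h_1)$, with locally determined coefficients. This proves 1).

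For 2), let $A'$ belong to the second network and write
\[
(I-\theta A)^k-(I-\theta A')^k=\sum_{l<k}(I-\theta A)^l\,\theta(A'-A)\,(I-\theta A')^{k-l-1}.
\]
Row $b$ involves only the rows of $A'-A$ within distance $h_2$ of $x_b$. By \eqref{eq:A} and the same Cauchy--Schwarz estimate, these rows have norm $\Op(h\cdot h^{-1})$. The outer factors are contractions, so 2) follows.

For 3), the identity $v=A^{-1}Av$ and 1) bound every $|v_{(b)}|$ with $|x_b-x|\le3h_1$ by the first and third terms on the right side. To pass to individual values, use
\[
v_i=\frac{\sum_kc_{ik}v_k+(\cL v)_i}{\sum_kc_{ik}},\qquad\sum_kc_{ik}\ge\frac c{nh^2}.
\]
The weights of this average are at most $C/(nh)$. Hence $v_i$ differs from its cell average by $\Op(\max_{|x_b-x|\le3h_1}|v_{(b)}|+nh^2\|\cL v\|_\infty)$, and the same holds for $v_j$. Adding the $O(\Lambda^2)$ increments between the two cells proves 3).
\end{proof}

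The \emph{harmonic coordinate} is the element $\chi\in\cH$ with $(A\chi)_{(b)}=(1,0)$ for all $b$. By \eqref{eq:A} and \eqref{eq:current}, $\cL\chi$ is constant on each cell and sums to zero there. Thus
\[
\cL\chi=0,\qquad J_\chi\equiv1 .
\]
The next lemma shows that, in this coordinate, inverting $\cL$ amounts to integrating twice.

\begin{lemma}\label{lem:string}
Suppose that a regular network satisfies
\begin{equation}\label{eq:order}
|\chi_j-\chi_i-(s_j-s_i)|\le(|s_j-s_i|+h)/4\qquad\text{for all }i,j .
\end{equation}
Let $u$ be periodic, and suppose that $\phi=\cL u$ satisfies $\|\phi\|_\infty\le C/n$. Then there is a $[\chi]$-periodic function $V$ with $-V''=\sum_i\phi_i\delta_{\chi_i}$ and $u_i-V(\chi_i)\prec h^2$ for all $i$.
\end{lemma}

\begin{proof}
For $v\in\cH$ and $x\in\reals$, define the affine function
\[
P^v_x(y)=\sum_{s_i<x\le s_j}c_{ij}\{v_i(\chi_j-y)-v_j(\chi_i-y)\},
\]
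using fixed representatives of $v$ and $\chi$. Because $J_\chi\equiv1$, we have $P_x^{\one}(y)=1$ and $P_x^\chi(y)=y$.

Fix a point $k$ and put $v=u-J_u(s_k)\chi$. Then $\cL v=\phi$ and $J_v(s_k)=0$. By \eqref{eq:current} and \eqref{eq:A}, $(Av)_{(b)}$ is $\Op(h)$ within distance $2h_2$ of $s_k$ and $O(1)$ everywhere. Lemma~\ref{lem:local} gives $v_i-v_k\prec h^2$ for $|s_i-s_k|\le h_1$. The edges crossing $s_k$ have total conductance $\Op(1/h)$, and $\chi_i-\chi_k\prec h$ at their endpoints. Therefore
\begin{equation}\label{eq:tangent}
P^u_{s_k}(\chi_k)-u_k=P^{v-v_k\one}_{s_k}(\chi_k)\prec h^2 .
\end{equation}

The summand defining $P_x^u$ is antisymmetric in $(i,j)$. When $x$ passes $s_i$, the function $P^u_x(y)$ therefore changes by
\[
\sum_jc_{ij}\{u_i(\chi_j-y)-u_j(\chi_i-y)\}=-u_i(\cL\chi)_i+(\chi_i-y)\phi_i=(\chi_i-y)\phi_i .
\]
Let $V_1(y)=P^u_{-1}(y)-\sum_{s_i\ge-1}\phi_i(y-\chi_i)_+$. For $0\le s_k<4\pi$, the numbers $V_1(\chi_k)$ and $P^u_{s_k}(\chi_k)$ differ only through points $i$ that $s$ and $\chi$ order differently relative to $k$. By \eqref{eq:order} there are $O(nh)$ such points, each contributing $O(h/n)$. With \eqref{eq:tangent}, this gives $u_k-V_1(\chi_k)\prec h^2$.

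The $\phi_i$ sum to zero over a period, so the equation $-V''=\sum_i\phi_i\delta_{\chi_i}$ has a periodic solution. On the interval spanned by the $\chi_k$ just considered, $V_1-V$ is affine. Comparing a point with its translate by one period shows that the slope is $\Op(h^2)$. Adding a constant to $V$ finishes the proof.
\end{proof}

\subsection{From the noisy curve to a flat reference kernel}\label{app:flat}

In Appendices~\ref{app:flat}--\ref{app:harm} the number of observations is Poisson with mean $n$, while all normalizations still use $n$. That number equals $n$ with probability at least $cn^{-1/2}$. Events of negligible probability therefore remain negligible in the original model.

For $i\neq j$, put
\[
K_{ij}=\frac1{\sqrt{2\pi}\,h}\exp\Big\{-\frac{\|Z_i-Z_j\|^2-2(p-1)\sigma^2}{2h^2}\Big\}.
\]
By \eqref{eq:params}, $S$ is proportional to the matrix with diagonal entries $\ell$ and off-diagonal entries $(1-\ell)(2\pi/n)K_{ij}$. Define
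\begin{equation}\label{eq:dcm}
\begin{gathered}
d_i=\ell+(1-\ell)\frac{2\pi}n\sum_{j\ne i}K_{ij},\qquad
c_{ij}=\frac2{\bar ah^2}\Big(\frac{2\pi}n\Big)^2\frac{K_{ij}}{(d_id_j)^{\alpha}},\\
m_i=\frac{2\pi}n\Big\{\frac{\ell}{d_i^{2\alpha}}+(1-\ell)\frac{2\pi}n\sum_{j\ne i}\frac{K_{ij}}{(d_id_j)^{\alpha}}\Big\},\qquad m(I)=\sum_{s_i\in I}m_i ,
\end{gathered}
\end{equation}
where the deterministic constant $\bar a=1+o(1)$ is fixed in Appendix~\ref{app:fluct}. The masses $m_i$ are proportional to $(\tD_\alpha)_{ii}$. A vector $F$ is an eigenvector of $\Lnga$ exactly when $u=\tD_\alpha^{-1/2}F$ solves
\begin{equation}\label{eq:eigen}
\sum_jc_{ij}(u_i-u_j)=\tilde\lambda\, m_iu_i ,
\end{equation}
and $\tilde\lambda$ is a fixed positive multiple of the eigenvalue.

Long edges can be discarded. Outside an event of negligible probability, we have $|\xi_i|\le\sigma\Lambda$, $|\|e_i-e_j\|^2-2(p-1)\sigma^2|\le h^2$, and
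\[
|\langle e_i-e_j,X(t_i)-X(t_j)\rangle|\le\sigma\Lambda\|X(t_i)-X(t_j)\|
\]
for all $i\ne j$. If $s_i$ and $s_j$ are more than $h_1$ apart, then $\|X(t_i)-X(t_j)\|\ge h_1/(2\kappa)$, and so $K_{ij}\le e^{-c\Lambda^4}$. We set these $K_{ij}$ to zero in \eqref{eq:dcm} and call the result the \emph{observed network}. Its degrees are bounded above and below, as shown next, so every quantity in \eqref{eq:dcm} changes by a negligible amount. Similarly, $\varphi$ denotes the $N(0,h^2)$ density set to zero outside $[-h_1,h_1]$. Gaussian identities hold for $\varphi$ up to negligible errors, which we omit.

Let $\xi_i'$ be new independent $N(0,\sigma^2)$ variables and put $e_i'=e_i+(\xi_i'-\xi_i)X'(t_i)$. Then $t_i$, $\xi_i$ and $e'_i\sim N(0,\sigma^2I_p)$ are independent, and
\begin{equation}\label{eq:Zrep}
Z_i=X(t_i)+e_i'+\{\xi_i-\langle e_i',X'(t_i)\rangle\}X'(t_i).
\end{equation}
We regard $(\xi_i,e_i')$ as a mark attached to $s_i$. The marked points in disjoint arcs are independent. A variable attached to cell $b$ is \emph{local} if it is determined by the marked points within distance $3h_2$ of $x_b$.

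Fix $b$, let $\Pi$ be the projection orthogonal to $T=X'(x_b)$, and put $\zeta_i=\Pi e'_i$. Let $W(\zeta,\zeta')$ be
\[
\exp\big\{-\big(\|\zeta-\zeta'\|^2-2(p-1)\sigma^2\big)/(2h^2)\big\},\quad\text{clipped to }[1-\Lambda^3\eta,\,1+\Lambda^3\eta].
\]
By the chi-square inequality, the probability that clipping affects some pair $(\zeta_i,\zeta_j)$ with $i\ne j$ is negligible. The \emph{flat network at $b$} is obtained from \eqref{eq:dcm} with
\[
K^b_{ij}=\varphi(s_i-s_j)W(\zeta_i,\zeta_j),
\]
and its quantities carry a superscript $b$. Its law does not depend on $b$, and in case (U) this law is rotation invariant. Whenever the cell counts are of order $nh$, we have $d_i^b\asymp1$ and $m_i^b\asymp1/n$, and the flat network is regular. By Bernstein's inequality, the counts fail this condition with negligible probability.

The following lemma shows that curvature perturbs the flat network by a term of random sign and a term of order $h^2$.

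\begin{lemma}\label{lem:compare}
For points within distance $2h_2$ of $x_b$,
\[
c_{ij}=c_{ij}^b\{1+\psi_{ij}+\Op(h^2)\},\qquad m_i=m_i^b\{1+\psi_i+\Op(h^2)\}.
\]
The variables $\psi_{ij},\psi_i$ are local and $\Op(\sigma)$. They change sign when all the $\zeta_k$ change sign while the $t_k$, $\xi_k$ and $\langle e_k',T\rangle$ are held fixed. In particular, outside an event of negligible probability, the observed network is regular, $d_i\asymp1$, and $m_i\asymp1/n$.
\end{lemma}

\begin{proof}
Consider points within distance $3h_2$ of $x_b$. Write $e_i'=\upsilon_iT+\zeta_i$ and $X'(t_i)=k_iT+N_i$ with $N_i\perp T$. Then $\|N_i\|\prec h$ and $1-k_i=\|X'(t_i)-T\|^2/2\prec h^2$. Since $\xi_i,\upsilon_i\prec\sigma\le h$, equation \eqref{eq:Zrep} gives
\begin{align*}
\langle Z_i-X(x_b),T\rangle&=s_i-x_b-\langle\zeta_i,N_i\rangle+\Op(h^3),\\
\Pi(Z_i-X(x_b))&=\zeta_i+w_i-\langle\zeta_i,N_i\rangle N_i ,
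\end{align*}
where $w_i=\Pi(X(t_i)-X(x_b))+(\xi_i-k_i\upsilon_i)N_i$ has norm $\Op(h^2)$. The vectors $N_i,w_i$ are independent of all the $\zeta_k$. Hence $\langle\zeta_k,N_i\rangle\prec\sigma h$ and $\langle\zeta_k,w_i\rangle\prec\sigma h^2$, in any dimension. Expanding the squares yields
\[
\|Z_i-Z_j\|^2=(s_i-s_j)^2+\|\zeta_i-\zeta_j\|^2-2h^2\tilde\psi_{ij}+\Op(h^4),
\]
where
\[
h^2\tilde\psi_{ij}=(s_i-s_j)\big(\langle\zeta_i,N_i\rangle-\langle\zeta_j,N_j\rangle\big)-\langle\zeta_i-\zeta_j,w_i-w_j\rangle .
\]
Thus $K_{ij}=K_{ij}^b\{1+\tilde\psi_{ij}+\Op(h^2)\}$, with $\tilde\psi_{ij}\prec\sigma$ odd in $\zeta$ and $K^b$ even in $\zeta$. Summing over $j$ gives the same form for $d_i/d_i^b$, with odd term $(1-\ell)(2\pi/n)\sum_{j\ne i}K_{ij}^b\tilde\psi_{ij}/d_i^b$. Since $\sigma^2\le h^2$, this form is preserved by the powers, products and positive sums in \eqref{eq:dcm}.
\end{proof}

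\subsection{Fluctuations of conductance and mass}\label{app:fluct}

A remainder whose sums are proportional to arc length only rescales the circle, and so does not affect the phases. This motivates the next definition. A \emph{grid arc} is an arc that is a union of cells.

\begin{definition}
A family $(Y_b)$ is harmless if there is a deterministic $c_*\prec\delta^2$ such that $\sum_{I_b\subset I}Y_b=c_*|I|+\Op(\eps)$ for all grid arcs $I$.
\end{definition}

\begin{lemma}\label{lem:sum}
Each of the following conditions makes $(Y_b)$ harmless.
\begin{enumerate}
\item[1)] $Y_b\prec h^2\delta$.
\item[2)] $Y_b\prec h\delta^2$ and, in case (U), the $Y_b$ are local and have a common law.
\item[3)] $Y_b\prec\sqrt h\,\eps$, the $Y_b$ are local, and each is either symmetric in law, or centered and bounded by a fixed power of $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $O(1/h)$ cells. So 1), and 2) in case (N), follow from \eqref{eq:scales} with $c_*=0$. In the remaining cases, clip $Y_b$ symmetrically at $\Lambda^C$ times its stated bound $y$. This changes the family with negligible probability. Split the cells into $O(\Lambda^{12})$ classes such that cells in one class are more than $6h_2$ apart. The variables in a class are independent. By Hoeffding's inequality and a union bound, every sum over a grid arc is within $\Op(y/\sqrt h)=\Op(\eps)$ of its mean. Under 2), the clipped variables have a common mean $c_*|I_b|$. Under 3), their means are zero or negligible.
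\end{proof}

When applying Lemma~\ref{lem:sum}, we set a local variable to zero if one of the cells it uses has a count that is not of order $nh$. This depends only on the nearby $s_i$, so it preserves locality, symmetry in $\zeta$, conditional centering, and equality of laws.

Bernstein's inequality for arcs with endpoints on a mesh of width $1/n$, followed by monotonicity, gives
\begin{equation}\label{eq:B}
B(I)\prec\sqrt{|I|/n}+1/n\qquad\text{simultaneously for all arcs }I .
\end{equation}
Call a signed measure $\Delta$ \emph{small} if $\Delta(I)\prec h\delta$ for all arcs with $|I|\le h$. For such a measure, integration by parts gives
\begin{equation}\label{eq:ibp}
\int q\,d\Delta\prec h\delta\,\{\|q\|_\infty+\mathrm{TV}(q)\}\qquad\text{if $q$ is supported on an arc of length }\Op(h).
\end{equation}
The measure $B$ is small. With $\hat f=\varphi*\mu$, it follows that, uniformly in $x$,
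\begin{equation}\label{eq:fhat}
\hat f(x)-f(x)\prec\delta,\qquad\int(x-s)\varphi(x-s)\,d\mu(s)\prec h\delta .
\end{equation}
The last integral is $-h^2\hat f'(x)$, so $\hat f$ has variation $\Op(\delta)$ on each arc of length $h$.

The next lemma contains the cancellation behind the special role of $\alpha=1$.

\begin{lemma}\label{lem:Delta}
Let $\beta$ be deterministic and bounded, with $\beta=1$ in case (N). The measure $\Delta_\beta=\hat f^{-\beta}\mu-ds$ is small. There is a deterministic $c_*\prec\delta^2$ such that, for all grid arcs $I$, both $\Delta_\beta(I)$ and $\int_I\varphi*\Delta_\beta$ equal
\[
c_*|I|+(1-\beta)B(I)+\Op(\eps).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fhat}, the measure $\nu=\mu-\hat f\,ds$ is small. We have $\Delta_\beta=\hat f^{-\beta}\nu+(\hat f^{1-\beta}-1)\,ds$. In both cases, $\hat f^{-\beta}-1/f$ has supremum and variation $\Op(\delta)$ on arcs of length $h$. For $|I|\le h$, \eqref{eq:ibp} therefore gives
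\begin{equation}\label{eq:Deltalin}
\Delta_\beta(I)=\int_I\frac{d\nu}{f}+(1-\beta)\int_I(\hat f-1)\,ds+\Op(h\delta^2).
\end{equation}
So $\Delta_\beta$ is small. The remainders in \eqref{eq:Deltalin} for $I=I_b$ are harmless by Lemma~\ref{lem:sum}, part 2).

Now let $I$ be any arc and put $q=1_I/f$. Then
\[
\int_I\frac{d\nu}f=\int_I\frac{f-\varphi*f}{f}\,ds+\int(q-\varphi*q)\,dB .
\]
The first term is $O(h^2)$. At distance more than $h_1$ from the endpoints of $I$, we have $q-\varphi*q=O(h^2)$, and $B$ has bounded total variation. Near the endpoints, $q-\varphi*q$ has bounded variation and \eqref{eq:ibp} applies. Hence $\int_Id\nu/f\prec h\delta$. In case (U) this also gives $\int_I(\hat f-1)\,ds=B(I)-\nu(I)=B(I)+\Op(h\delta)$. Summing \eqref{eq:Deltalin} over cells proves the claim for $\Delta_\beta(I)$. Finally, $\int_I\varphi*\Delta_\beta-\Delta_\beta(I)=\int(\varphi*1_I-1_I)\,d\Delta_\beta\prec h\delta$, again by \eqref{eq:ibp} at the endpoints.
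\end{proof}

We next average over the normal noise. Let $\E_\zeta$ denote expectation over the $\zeta_i$, given the points $s_i$. For independent copies $\zeta,\zeta'$ and $z,z'>0$, put
\begin{gather*}
\mathsf d(z,\zeta)=\ell+(1-\ell)z\,\E[W(\zeta,\zeta')\mid\zeta],\\
\Psi(z,z')=\E\big[W(\zeta,\zeta')\,\mathsf d(z,\zeta)^{-\alpha}\,\mathsf d(z',\zeta')^{-\alpha}\big],\qquad
\Psi_1(z)=\E\,\mathsf d(z,\zeta)^{-2\alpha}.
\end{gather*}
Set $\bar a=\Psi(1,1)$, $\bar a_1=\Psi_1(1)$ and $\bar m=\ell\bar a_1+(1-\ell)\bar a$. All three are $1+\Op(\eta)$. In case (U), put
\begin{equation}\label{eq:beta}
\beta=-\frac{\partial_z\Psi(1,1)}{\bar a}=\alpha(1-\ell)+\Op(\eta),\qquad
\beta_1=-\frac{\Psi_1'(1)}{\bar a_1}=2\alpha(1-\ell)+\Op(\eta).
\end{equation}
In case (N), put $\beta=\beta_1=1$. Then, for $z,z'$ in the range of $\hat f$,
\begin{equation}\label{eq:power}
\Psi(z,z')=\bar a\,(zz')^{-\beta}+\Op(\delta^2),\qquad\ell\,\Psi_1(z)=\ell\,\bar a_1z^{-\beta_1}+\Op(\delta^2).
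\end{equation}
In case (U) this is Taylor's formula at $1$, since $\Psi$ is symmetric and $\hat f=1+\Op(\delta)$. In case (N) it follows from $\alpha=1$ and $\ell\le\delta^2$.

\begin{lemma}\label{lem:flat}
The flat network at $b$ satisfies $(\cL^bs)_i\prec\delta/(nh)$. For all $x$ and all arcs $I\subset I_b$,
\begin{align}
\E_\zeta a^b(x)&=1+2\,\varphi*\Delta_\beta(x)+\Op(\delta^2),\label{eq:Ea}\\
\E_\zeta m^b(I)&=\bar m|I|+\ell\bar a_1\Delta_{\beta_1}(I)+(1-\ell)\bar a\Big\{\Delta_\beta(I)+\int_I\varphi*\Delta_\beta\Big\}+\Op(h\delta^2).\label{eq:Em}
\end{align}
For $x$ and $I$ in deterministic families of polynomial size, each of $h\,a^b(x)$, $\int_{I_b}a^b$ and $m^b(I)$ is within $\Op(\eta\sqrt{h/n})$ of its expectation under $\E_\zeta$.
\end{lemma}

\begin{proof}
Condition on points whose cell counts are of order $nh$. Given also $\zeta_j$, the degree $d_j^b$ is a constant plus $\Op(nh)$ independent terms of size $O(1/(nh))$. Hoeffding's inequality and \eqref{eq:fhat} give $d_j^b=\mathsf d(f(s_i),\zeta_j)+\Op(\delta)$ whenever $|s_i-s_j|\le h_1$. Hence $(\cL^bs)_i$ is a factor $O(1/(nh^2))$ times
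\[
\frac{2\pi}n\sum_{j\ne i}(s_i-s_j)\varphi(s_i-s_j)\,W(\zeta_i,\zeta_j)\,\mathsf d(f(s_i),\zeta_j)^{-\alpha}+\Op(h\delta).
\]
Given $\zeta_i$, the factors involving $\zeta_j$ are bounded and i.i.d. The conditional mean of the sum is $\Op(h\delta)$ by \eqref{eq:fhat}, and its fluctuation is $\Op(\sqrt{h/n})$ by Hoeffding's inequality. This proves the first claim.

Given $\zeta_i$ and $\zeta_j$, the difference $d_i^b-\mathsf d(\hat f(s_i),\zeta_i)$ has mean and variance $O(1/(nh))$. The same is true with $i$ and $j$ exchanged, and all degrees lie in a fixed compact subset of $(0,\infty)$. Taylor's formula gives
\[
\E_\zeta\frac{W(\zeta_i,\zeta_j)}{(d_i^bd_j^b)^{\alpha}}=\Psi(\hat f(s_i),\hat f(s_j))+O(\delta^2),\qquad
\E_\zeta(d_i^b)^{-2\alpha}=\Psi_1(\hat f(s_i))+O(\delta^2).
\]
By \eqref{eq:power},
\[
\E_\zeta a^b(x)=\frac2{h^2}\iint_{s<x\le s'}(s'-s)\varphi(s'-s)\,\{ds+\Delta_\beta(ds)\}\{ds'+\Delta_\beta(ds')\}+\Op(\delta^2).
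\]
Since $\int_x^\infty(s'-s)\varphi(s'-s)\,ds'=h^2\varphi(x-s)$, the term without $\Delta_\beta$ is $1$, and the two linear terms add up to $2\varphi*\Delta_\beta(x)$. For the quadratic term, integrate over $[x-h_1,x)\times[x,x+h_1]$ and undo the truncation of $\varphi$. The kernel is then smooth, with $k$th derivatives $O(h^{-2-k})$. Applying \eqref{eq:ibp} in each variable bounds this term by $\Op(h^{-2}(h\delta)^2)$. This proves \eqref{eq:Ea}.

Likewise, after adding the terms $j=i$ at a cost of $O(1/n)$,
\[
\E_\zeta m^b(I)=\ell\bar a_1\{|I|+\Delta_{\beta_1}(I)\}+(1-\ell)\bar a\int_I(1+\varphi*\Delta_\beta)\,\{ds+\Delta_\beta(ds)\}+\Op(h\delta^2).
\]
By \eqref{eq:ibp}, $\varphi*\Delta_\beta$ has supremum and variation $\Op(\delta)$ on $I$. Its integral against $\Delta_\beta$ over $I$ is thus $\Op(h\delta^2)$, which proves \eqref{eq:Em}.

Finally, changing one $\zeta_k$ changes each $W(\zeta_k,\zeta_j)$ and $d_k^b$ by $\Op(\eta)$, and every other degree by $\Op(\eta/(nh))$. These bounds hold for all values of $\zeta$ because of the clipping. Each of the three statistics then changes by $\Op(\eta/n)$, and each depends on $\Op(nh)$ of the $\zeta_k$. The bounded differences inequality gives the last claim.
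\end{proof}

Combining these estimates describes the observed network.

\begin{lemma}\label{lem:observed}
The observed network satisfies
\begin{equation}\label{eq:localest}
a(x_b)-1\prec\delta,\qquad(\cL s)_i\prec\frac\delta{nh},\qquad\int_{I_b}(a-1)\prec h\delta .
\end{equation}
There are deterministic $c_a=1+\Op(\delta^2)$ and $c_m=1+\Op(\delta^2+\eta)$ such that
\begin{align}
\int_Ia&=c_a|I|+\gamma B(I)+\Op(\eps)&&\text{for all grid arcs }I,\label{eq:suma}\\
m(I)&=c_m|I|+(\gamma-\ell)B(I)+\Op(\eps)&&\text{for all arcs }I.\label{eq:summ}
\end{align}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:flat} gives \eqref{eq:localest} for the flat networks. By Lemma~\ref{lem:compare}, the observed conductances near $x_b$ differ from the flat ones by a factor $1+\Op(h)$. Since $\sum_jc^b_{ij}|s_i-s_j|\prec1/(nh)$ and $h\le\delta$, the bounds carry over.

Decompose
\[
\int_{I_b}a=\int_{I_b}(a-a^b)+\int_{I_b}(a^b-\E_\zeta a^b)+\int_{I_b}\E_\zeta a^b .
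\]
By Lemma~\ref{lem:compare}, the first term is a local symmetric variable of size $\Op(h\sigma)$ plus $\Op(h^3)$. The second is local, centered and $\Op(\eta\sqrt{h/n})$. Both $h\sigma$ and $\eta\sqrt{h/n}$ are at most $\sqrt h\,\eps$, so these two terms are harmless by parts 1) and 3) of Lemma~\ref{lem:sum}. By \eqref{eq:Ea}, the third term is $|I_b|+2\int_{I_b}\varphi*\Delta_\beta$ plus a local remainder of size $\Op(h\delta^2)$. In case (U) these remainders have a common law by rotation invariance, so part 2) applies in both cases. Lemma~\ref{lem:Delta} now gives \eqref{eq:suma} with $2(1-\beta)$ in place of $\gamma$.

The same decomposition of $m(I_b)$, with \eqref{eq:Em}, gives \eqref{eq:summ} on grid arcs with the coefficient
\[
\ell\bar a_1(1-\beta_1)+2(1-\ell)\bar a(1-\beta)
\]
in place of $\gamma-\ell$. In case (U), \eqref{eq:beta} shows that the two coefficients are $\gamma+\Op(\eta)$ and $\gamma-\ell+\Op(\eta)$. In case (N) they vanish, while $\gamma=2\ell$. Since $B(I)\prec n^{-1/2}$, the differences are absorbed in $\eps$.

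The same three lemmas give $m(I)=\bar m|I|+\Op(h\delta)$ for arcs $I\subset I_b$ with endpoints on a mesh of width $1/n$, and hence for all $I\subset I_b$ by monotonicity. As $c_m-\bar m\prec\delta^2$ and $B$ is small, \eqref{eq:summ} extends to all arcs.
\end{proof}

\subsection{Expansion of the harmonic coordinate}\label{app:harm}

The harmonic coordinate depends nonlinearly on all conductances. The next lemma shows that its nonlinear part is harmless.

\begin{lemma}\label{lem:chi}
Outside an event of negligible probability, the observed network satisfies \eqref{eq:order}. There is a deterministic $c_\chi=1+\Op(\delta^2)$ such that, for $s_i\le s_j\le s_i+2\pi$,
\[
\chi_j-\chi_i=c_\chi(s_j-s_i)-\gamma B([s_i,s_j))+\Op(\eps).
\]
\end{lemma}

\begin{proof}
Put $\omega=\chi-s$ and $R=A\omega$, so that $R_{(b)}=(1,0)-(As)_{(b)}$. By \eqref{eq:A} and \eqref{eq:localest}, $R_{(b)}\prec\delta$. Lemma~\ref{lem:local} gives
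\begin{equation}\label{eq:omega}
\omega_{(b)}\prec h\delta,\qquad\omega_i-\omega_j\prec h\delta\quad\text{if }|s_i-s_j|\le h_1 .
\end{equation}
Chaining through consecutive cells proves \eqref{eq:order}.

Let $I=[x_{b_1},x_{b_2})$ be a grid arc, extended periodically, and define $v\in\cH$ by $v_i=\int_0^{s_i}1_I$. We compute $\cE(\omega,v)$ in two ways. The definition of the current gives
\[
\cE(\omega,v)=\int_IJ_\omega=\int_I(1-a).
\]
On the other hand, $\cE(\omega,v)=\sum_b\langle(Av)_{(b)},\omega_{(b)}\rangle$. For cells at distance more than $2h_1$ from the endpoints of $I$, the block $(Av)_{(b)}$ equals $(As)_{(b)}=(1,0)-R_{(b)}$ inside $I$ and zero outside. For the other $O(\Lambda^2)$ cells it is $\Op(1)$, because $|v_i-v_j|\le|s_i-s_j|$. Using \eqref{eq:omega}, and replacing $\omega=A^{-1}R$ by $GR$ in the quadratic term, we obtain
\begin{equation}\label{eq:identity}
\bar\omega_{b_2}-\bar\omega_{b_1}=\int_I(1-a)+\sum_{I_b\subset I}Q_b+\Op(h\delta),\qquad Q_b=\langle R_{(b)},(GR)_{(b)}\rangle .
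\end{equation}

Let $R^b$, $G^b$ and $Q^b_b$ be the corresponding objects for the flat network at $b$. By Lemma~\ref{lem:flat}, the blocks of $R^b$ are $\Op(\delta)$, so $Q_b^b\prec h\delta^2$. The variables $Q_b^b$ are local by Lemma~\ref{lem:local}, and they have a common law in case (U). They are therefore harmless. By Lemma~\ref{lem:compare}, the blocks of $R-R^b$ within distance $h_2$ of $x_b$ are $\Op(h)$. By Lemma~\ref{lem:local}, row $b$ of $G-G^b$ is $\Op(h^2)$. Hence $Q_b-Q_b^b\prec h^2\delta$, which is also harmless.

Insert these facts and \eqref{eq:suma} into \eqref{eq:identity}. By \eqref{eq:omega} and \eqref{eq:B}, passing from cell averages and grid arcs to individual points costs $\Op(h\delta)$. This proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:string}}\label{app:prop}

We return to exactly $n$ observations, so that $B(\T)=0$ and $B(x)$ is periodic. We prove the three claims with errors $\Op(\eps)$, $\Op(\eps)$ and $\Op(h^2)$.

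By Lemmas~\ref{lem:observed} and~\ref{lem:chi}, $[\chi]=2\pi c_\chi+\Op(\eps)$ and $m(\T)=2\pi c_m+\Op(\eps)$. Put $y_i=2\pi\chi_i/[\chi]$. Since $(\delta^2+\eta)n^{-1/2}\le C\eps$, a suitable choice of the additive constant in $\chi$ gives
\begin{equation}\label{eq:ym}
y_i=s_i-\gamma B(s_i)+\Op(\eps),\qquad\frac{2\pi\, m(I)}{m(\T)}=|I|+(\gamma-\ell)B(I)+\Op(\eps).
\end{equation}
This proves 1).

For 2), fix $y\in\reals$ and put $x=y+\gamma B(y)$. On the lifted points,
\[
y_i-y=s_i-x-\gamma\{B(s_i)-B(y)\}+\Op(\eps).
\]
Since $x-y\prec n^{-1/2}$, \eqref{eq:B} gives $B(s_i)-B(y)\prec\sqrt{|s_i-x|/n}+n^{-3/4}$. The inequality of arithmetic and geometric means then yields
\[
|(y_i-y)-(s_i-x)|\le\tfrac12|s_i-x|+\Op(\eps).
\]
Thus $y_i-y$ and $s_i-x$ have the same sign unless $s_i-x\prec\eps$. By \eqref{eq:ym} and \eqref{eq:B}, the exceptional points have total mass $\Op(\eps)$. Also $B(x)-B(y)\prec n^{-3/4}$. Applying this at both ends of an arc $[y,y')$, we find
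\begin{align*}
\sm([y,y'))&=x'-x+(\gamma-\ell)\{B(x')-B(x)\}+\Op(\eps)\\
&=y'-y+(2\gamma-\ell)B([y,y'))+\Op(\eps).
\end{align*}

For 3), let $q$ lie in the span of $1,\cos,\sin$ with $\int q^2=1$, and put $v_i=q(s_i)$. The Cauchy--Schwarz inequality on each edge and \eqref{eq:localest} give
\[
\cE(v,v)\le\int_\T a\,(q')^2\le1+o(1),
\]
while \eqref{eq:summ} gives $\sum_im_iv_i^2=1+o(1)$. Both estimates are uniform in $q$, and the discarded edges contribute a negligible amount. By the min--max principle, the three smallest eigenvalues in \eqref{eq:eigen} are at most $1+o(1)$. Only the first is zero, because all entries of $S$ are positive.

Consequently $\phi=\cL u$ satisfies $\phi_i=\tilde\lambda m_iu_i$ up to a negligible error, and $\|\phi\|_\infty\le C/n$. Apply Lemma~\ref{lem:string} and rescale the period to $2\pi$. This gives a function $V$ with $u_i-V(y_i)\prec h^2$ and $-V''=([\chi]/2\pi)\sum_i\phi_i\delta_{y_i}$. Put $\lambda=\tilde\lambda[\chi]m(\T)/(2\pi)^2\in(0,2]$. Replacing $u_i$ by $V(y_i)$ in $\phi_i$ shows that $\|V''+\lambda V\sm\|_{\mathrm{TV}}\prec h^2$. \qed

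\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For a measure $\nu$ on $\T$, put $\|\nu\|_*=\sup_I|\nu(I)|$, the supremum being over arcs. For a function, put $\|V\|_{\Lip}=\|V\|_\infty+\|V'\|_\infty$. Integration by parts gives $\|V\nu\|_*\le C\|V\|_{\Lip}\|\nu\|_*$. Let $\cG$ be the Fourier multiplier equal to $(k^2-1)^{-1}$ for $k\ne\pm1$ and to zero for $k=\pm1$. The second derivative of its kernel is a finite measure, so $\|\cG\nu\|_{\Lip}\le C\|\nu\|_*$.

Write $\vartheta=2\gamma-\ell$, $M=\sm-dy$ and $\bar\eps=n^{-1/2}+\eps$. Appendix~\ref{app:prop} shows that
\[
\|M-\vartheta B\|_*\prec\eps,\qquad\|M\|_*\prec\bar\eps,
\]
and \eqref{eq:scales} gives $\bar\eps^2\le C\eps$.

\emph{Step 1: one eigenvector.} Take $u$, $V$ and $\lambda$ from Proposition~\ref{prop:string}. Then
\begin{equation}\label{eq:ode}
-V''-\lambda V=\lambda VM+\mathsf r,\qquad\|\mathsf r\|_{\mathrm{TV}}\prec h^2 .
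\end{equation}
Since $\max_i|V(y_i)|=1+o(1)$, the measure $V''$ has bounded total variation. Hence $\|V\|_{\Lip}\le C$ and $\|V\|_{L^2}\ge c$. By \eqref{eq:ode}, the Fourier coefficients satisfy $(k^2-\lambda)\hat V_k\prec(1+|k|)\bar\eps$, so $\hat V_k\prec\bar\eps/|k|$ for $|k|\ge2$. Orthogonality to the first eigenvector gives $\int V\,d\sm\prec h^2$, so $\hat V_0\prec\bar\eps$. It follows that $|\hat V_1|\ge c$, and the equation at $k=1$ gives $\lambda-1\prec\bar\eps$.

Let $V^\circ$ be the projection of $V$ onto the frequencies $\pm1$. Since $\cG V^\circ=0$, \eqref{eq:ode} becomes
\[
V-V^\circ=\cG\big[(\lambda-1)(V-V^\circ)+\lambda VM+\mathsf r\big].
\]
This first gives $\|V-V^\circ\|_{\Lip}\prec\bar\eps$. Substituting this bound into the right side gives, uniformly on $\T$,
\begin{equation}\label{eq:firstorder}
V=V^\circ+\vartheta\,\cG[V^\circ B]+\Op(\eps).
\end{equation}

\emph{Step 2: the pair of eigenvectors.} Rescale $u_\pm=\tD_\alpha^{-1/2}F_\pm$ so that both have squared norm $\pi$ with respect to the masses of $\sm$. The factor is the same for both, so the angles are unchanged. By Step 1, $\|u_\pm\|_\infty\asymp1$. From now on let $V=V_++\ii V_-$ be the corresponding complex function. It satisfies \eqref{eq:firstorder} with $V^\circ=z_1e^{\ii y}+z_2e^{-\ii y}$. Orthonormality gives
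\[
\int|V|^2\,d\sm=2\pi+\Op(h^2),\qquad\int V^2\,d\sm\prec h^2 .
\]
The first relation shows that $|z_1|^2+|z_2|^2=1+o(1)$. Conjugating $V$ reflects the estimated phases, so we may assume that $|z_1|\ge|z_2|$. Since $\int V^\circ(V-V^\circ)\,dy=0$, the second relation reads
\[
4\pi z_1z_2+\vartheta\int(V^\circ)^2\,dB\prec\eps .
\]
Put $\hat B_k=(2\pi)^{-1}\int e^{-\ii ky}\,dB(y)$. The last display gives first $z_2\prec\bar\eps$ and then $z_2/z_1=-\vartheta\hat B_{-2}/2+\Op(\eps)$. Therefore \eqref{eq:firstorder} becomes
\[
V(y)=z_1e^{\ii y}\{1+\vartheta H(y)+\Op(\eps)\},\qquad
H(y)=\sum_{k\ne0,-2}\frac{\hat B_ke^{\ii ky}}{k(k+2)}-\frac12\hat B_{-2}e^{-2\ii y}.
\]
The series is $e^{-\ii y}\cG[e^{\ii\cdot}B](y)$, so $\|H\|_{\Lip}\prec n^{-1/2}$.

\emph{Step 3: the angles.} We have $u_{+,i}+\ii u_{-,i}=V(y_i)+\Op(h^2)$ and $y_i-s_i\prec\bar\eps$. Taking arguments and using \eqref{eq:ym}, we obtain, modulo $2\pi$,
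\begin{equation}\label{eq:angle}
r\hat t_i-\arg z_1=s_i-\gamma B(s_i)+\vartheta\,\mathrm{Im}\,H(s_i)+\Op(\eps).
\end{equation}
In case (N), each of $\gamma$, $\vartheta$ and $\|\Gamma\|_\infty$ is $O(\ell)=O(\eps)$, and \eqref{eq:main} follows.

In case (U), put $\Sigma_k(x)=\mathrm{Im}(\hat B_ke^{\ii kx})=n^{-1}\sum_j\sin k(x-s_j)$ for $k\ge1$. The Fourier series of the sawtooth gives $B(x)=\mathrm{const}+\sum_{k\ge1}(2/k)\Sigma_k(x)+O(1/n)$. Pairing $k$ with $-k$ gives
\[
\mathrm{Im}\,H=\frac58\,\Sigma_2-\sum_{k\ge1,\,k\ne2}\frac{4}{k(k^2-4)}\,\Sigma_k .
\]
The coefficient of $\Sigma_k$ in \eqref{eq:angle} is thus $-2\gamma/k-4\vartheta/\{k(k^2-4)\}=g_k$ for $k\ne2$, and $-\gamma+5\vartheta/8=g_2$ for $k=2$. Since $s_i=t_i+\xi_i$, this proves \eqref{eq:main} for a large enough $C_1$.

If $\sigma=0$ and $\alpha=1$, then $\xi_i=\eta=0$ and $\ell=O(1/(nh))$. The two stated rates follow from Definition~\ref{def:g}, the first inequality in \eqref{eq:Gammasize}, and \eqref{eq:B}. \qed

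\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Given the data, the phases are independent, with posterior densities $\pi_i$. Put $Y_i(u)=X(t_i+u)-X(t_i)$. Then $\pi_i(t_i+u)=q_i(u)/\mathcal Z_i$, where
\[
q_i(u)=\frac{f_0(t_i+u)}{f_0(t_i)}\exp\Big\{\frac{\langle e_i,Y_i(u)\rangle-\|Y_i(u)\|^2/2}{\sigma^2}\Big\},\qquad\mathcal Z_i=\int_\T q_i .
\]
For all real $u$ we have $\|Y_i(u)\|\le|u|$ and $\|Y_i(u)-uX'(t_i)\|\le\kappa u^2/2$. Hence
\begin{equation}\label{eq:qlower}
q_i(u)\ge\exp\Big\{\frac{\xi_iu-u^2/2}{\sigma^2}-\varrho_i(u)\Big\},\qquad
\varrho_i(u)=C|u|+\frac{|\langle e_i,Y_i(u)-uX'(t_i)\rangle|}{\sigma^2},
\end{equation}
and $\E[\varrho_i(u)\mid t_i,\xi_i]\le C|u|+Cu^2(\sigma+|\xi_i|)/\sigma^2$.

\emph{Root-mean-square loss.} Integrate \eqref{eq:qlower} over $|u-\xi_i|\le\pi$, and apply Jensen's inequality for the $N(\xi_i,\sigma^2)$ law conditioned on this interval. This gives
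\[
\log\mathcal Z_i\ge\log(\sqrt{2\pi}\,\sigma)+\frac{\xi_i^2}{2\sigma^2}-\varrho_i',\qquad\varrho_i'\ge0,\quad\E\varrho_i'\le C\sigma .
\]
Since $\pi_i(t_i)=1/\mathcal Z_i$, the law of large numbers and Markov's inequality show that, with probability tending to one,
\begin{equation}\label{eq:density}
\prod_i\pi_i(t_i)\le\{(1-\epsilon/4)\sqrt{2\pi e}\,\sigma\}^{-n}.
\end{equation}
Discretize the rotation $\theta$ with mesh $\epsilon\sigma/2$. If $\Err(\tilde t,t)\le(1-\epsilon)\sigma$, then $t$ lies in one of at most $C/(\epsilon\sigma)$ balls in $\T^n$ of radius $(1-\epsilon/2)\sigma\sqrt n$, which are determined by the data. Each ball has volume at most $\{(1-\epsilon/2)\sqrt{2\pi e}\,\sigma\}^n$. The probability that this happens together with \eqref{eq:density} is therefore at most
\[
\frac C{\epsilon\sigma}\Big(\frac{1-\epsilon/2}{1-\epsilon/4}\Big)^n\to0 .
\]

\emph{Maximum loss.} Let $w=(1-\epsilon/2)\sigma\sqrt{2\Lambda}$, and let $\pi_i^*$ be the largest mass that $\pi_i$ gives to an arc of length $2w$. Any such arc misses one of the two arcs $t_i\pm[w+\sigma,w+2\sigma]$. By \eqref{eq:qlower} and Jensen's inequality for the uniform law, the integral of $q_i$ over each of $\pm[w+\sigma,w+2\sigma]$ is at least
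\[
\sigma\exp\Big\{-\frac{(w+2\sigma)^2}{2\sigma^2}-\frac{|\xi_i|(w+2\sigma)}{\sigma^2}-\varrho_i''\Big\},\qquad\varrho_i''\ge0,\quad\E\varrho_i''\le C\sigma\Lambda\le C .
\]
Moreover, $|\langle e_i,Y_i(u)\rangle|\le\mathcal M_i|u|$, where $\mathcal M_i=|\xi_i|+\int_\T|\langle e_i,X''\rangle|$ has mean at most $C\sigma$. Assumption~\ref{as:model} then gives
\[
\mathcal Z_i\le C\int_\reals\exp\Big\{\frac{\mathcal M_i|u|}{\sigma^2}-\frac{u^2}{2\kappa^2\sigma^2}\Big\}\,du .
\]
By Markov's inequality, $\mathcal M_i/\sigma+\varrho_i''\le C$ with probability at least $1/2$. On this event $\mathcal Z_i\le C\sigma$, and so
\[
1-\pi_i^*\ge n^{-(1-\epsilon/2)^2-o(1)}\ge n^{-1+\epsilon/2}.
\]
By independence, with probability tending to one this bound holds for at least $n/3$ indices. Discretizing $\theta$ as before, the posterior probability that $\Err_\infty(\tilde t,t)\le(1-\epsilon)\sigma\sqrt{2\Lambda}$ is then at most $C(\epsilon\sigma)^{-1}\prod_i\pi_i^*\le C(\epsilon\sigma)^{-1}\exp(-n^{\epsilon/2}/3)\to0$. \qed

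\subsection{Proofs of Corollaries \ref{cor:minimax} and \ref{cor:law}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
In row (a), $n^{-1/3}\le h\le1/\Lambda_0$ and $\eta=\Lambda_0\sigma\sqrt p\le1/\Lambda_0$. In row (b), $n^{-1/2}\le h\le n^{-1/4}$, $\eta\le n^{-1/4}$ and $p\sigma^2\le h^2$, so that $\ell=O(n^{-1/2})$. In row (c), $n^{-1/3}\le h\le1/\Lambda_0$, $\eta\le1/\Lambda_0$, $p\le n^{2/3}$ and $p\sigma^2\le h^2$, so that $\ell=O(1/(nh))=O(h^2)$. Assumption~\ref{as:band} therefore holds in every row. Substituting these values into Definition~\ref{def:g} gives $\eps\le C\sigma/\sqrt{\Lambda_0}$, and hence $\Lambda^{C_1}\eps=o(\sigma)$.

Also $\|\Gamma\|_\infty=o_\PP(\sigma)$, by \eqref{eq:Gammasize} in rows (a) and (b), and by $\|\Gamma\|_\infty=O(\eps)$ in row (c). By Theorem~\ref{thm:main}, the aligned errors are $\xi_i+o_\PP(\sigma)$, uniformly in $i$. The upper bounds follow from $\|\xi\|_2/(\sigma\sqrt n)\to1$ and $\|\xi\|_\infty/(\sigma\sqrt{2\Lambda})\to1$ in probability. Theorem~\ref{thm:lower} gives the matching lower bounds.
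\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The hypotheses give $\Lambda^{C_1}\eps=o(n^{-1/2})$. By Theorem~\ref{thm:main}, we may replace $\hat t_i$ by $t_i+\xi_i+\Gamma(s_i)$. These displacements are uniformly $o_\PP(1)$. With probability tending to one, the optimal alignment thus has $r=1$ and a small $\theta$, and the squared loss is the empirical variance of the $\xi_i+\Gamma(s_i)$.

Since $g$ is odd, $\sum_i\Gamma(s_i)=0$. In case (U) the $s_i$ are independent of the $\xi_i$, so $n^{-1}\sum_i\xi_i\Gamma(s_i)=O_\PP(\sigma/n)$. By Step 3 of Appendix~\ref{app:main}, $\Gamma$ equals $-\gamma B+\vartheta\,\mathrm{Im}\,H$ up to a constant and an error $O(1/n)$. Partition $\T$ into arcs $I$ of length about $n^{-1/2}$. By \eqref{eq:B}, $\Gamma^2$ oscillates by $\Op(n^{-5/4})$ on each, and $\mu(I)=|I|\{1+\Op(n^{-1/4})\}$. Hence $n^{-1}\sum_i\Gamma(s_i)^2=(2\pi)^{-1}\int\Gamma^2+\Op(n^{-5/4})$. Parseval's identity now gives
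\[
n\,\Err(\hat t,t)^2=n\sigma^2+\frac12\sum_{k\ge1}g_k^2\,n|\hat B_k|^2+o_\PP(1).
\]
By the central limit theorem, any finite collection of the $n|\hat B_k|^2$ converges to independent standard exponential variables. Since $\E\,n|\hat B_k|^2=1$ and $|g_k|\le C/k$, the tail of the series is uniformly small in mean. As $\ell\to0$, we have $g_2\to(1-\alpha)/2$ and $g_k\to-4(1-\alpha)k/(k^2-4)$ for $k\neq2$. This proves the convergence. Finally,
\[
\E\,\Xi=\frac18+2\sum_{k\ge1,\,k\ne2}\Big\{\frac1{(k-2)^2}+\frac1{(k+2)^2}+\frac2{k^2-4}\Big\}
=\frac18+2\Big(\frac{\pi^2}3+\frac1{16}\Big)=\frac{2\pi^2}3+\frac14 .\qedhere
\]
\end{proof}

\end{document}
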